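\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{{\bf y}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\g}{{\bf g}}
\newcommand{\m}{{\bf m}}
\newcommand{\ee}{{\bf e}}
\newcommand{\uu}{{\bf u}}
\newcommand{\G}{{\bf G}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Stochastic Descent in Unrolled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unrolled network can be made to behave like a descent algorithm by requiring each layer to reduce, in expectation, the gradient norm, the distance to the optimum, or the objective. It has not been known whether these requirements leave room for the acceleration that motivates unrolling. We determine their cost in depth, up to constant factors, for networks that evaluate one gradient per layer on smooth strongly convex problems with condition number $\kappa$. Descent of the expected distance or objective is free: relative accuracy $\delta$ takes $\Theta(\sqrt\kappa\log(1/\delta))$ layers. Descent of the expected gradient norm takes $\Theta(\kappa^{2/3}+\sqrt\kappa\log(1/\delta))$ layers. For the $p$th moment of the gradient norm, the exponent $2/3$ becomes $\max\{2/3,p/(p+1)\}$, and descent along every trajectory takes $\Theta(\kappa\log(1/\delta))$ layers. The lower bounds hold for arbitrarily expressive layers that know the problem distribution. The upper bounds are attained by explicit networks that meet the constraints on each problem separately, and hence under every distribution shift within the class. Without strong convexity, the gradient constraint rules out acceleration altogether.
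\end{abstract}

\section{Introduction}

Algorithm unrolling turns the iterations of a solver into the layers of a trainable network \cite{gregor,monga}. Its main attraction is speed, since a trained network may need far fewer layers than the solver needs iterations. Its main weakness is that training controls only the last layer. The intermediate estimates may wander, and the guarantees of the original solver are lost.

Hadou, NaderiAlizadeh and Ribeiro \cite{hadou} proposed to address this weakness with \emph{descending constraints}. Every layer must shrink either the gradient norm or the distance to the optimum by a factor $1-\epsilon$, on average over the problems. They showed that networks which approximately meet these constraints approach a neighborhood of the optimum, and they observed improved robustness to distribution shifts. The idea has since been carried to transformers \cite{porras} and to primal-dual networks \cite{cdu}. Because descent is required only on average, and in any direction, one hopes that such networks can be as orderly as gradient descent and still be much faster.

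The existing theory does not say whether this hope is justified. It assumes that the constraints are feasible, which is not guaranteed in general \cite{porras}, and the rate it delivers is essentially the factor $1-\epsilon$ that was put into them. Nor does it distinguish between the gradient and distance constraints on unconstrained convex problems. We therefore ask: \emph{how deep must a network be if all of its layers descend on average?}

Earlier work treats related questions. Without constraints, the optimal number of gradient evaluations is of order $\sqrt\kappa\log(1/\delta)$ \cite{ny,nesterov}, and Nesterov already warned that insisting on descent can be too expensive \cite{nesterov}. Monotone accelerated methods \cite{mfista} and safeguarded learned optimizers \cite{heaton} control the points they accept, but also evaluate the problem at points that need not descend. The overshoot of particular momentum methods is quantified in \cite{transient}. One-dimensional obstructions to anytime acceleration are given in \cite{ks,tsai,vg} for methods with predetermined coefficients. The exponent $2/3$ appears in \cite{ball} for a different oracle, which minimizes over a small ball. To our knowledge, the complexity of descent in expectation has not been determined for any of the constraints above.

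We determine it for all of them, as shown in Table~\ref{tab}. Our contributions are the following.
\begin{itemize}
\item We show that descent in expectation reduces to a condition on running averages. A random starting time turns any convergent method that meets this condition into a descending network (Section~\ref{sec:delay}).
\item We construct descending networks of optimal depth. Their constraints transfer to other distributions with no error (Sections~\ref{sec:average} and~\ref{sec:ood}).
\item We prove that the gradient constraint forces depth $\Omega(\kappa^{2/3})$, whatever the layers and the training procedure (Section~\ref{sec:max}).
\item We prove matching lower bounds for higher moments, for descent along every trajectory, and for problems that are only convex (Section~\ref{sec:wall}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Depth needed for relative accuracy $\delta$ on the hardest distribution.}\label{tab}
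\begin{tabular}{ll}
\toprule
Quantity that must decrease at every layer & Optimal depth\\
\midrule
Expected distance, or expected objective & $\Theta(\sqrt\kappa\log(1/\delta))$\\
Expected gradient norm & $\Theta(\kappa^{2/3}+\sqrt\kappa\log(1/\delta))$\\
$p$th moment of the gradient norm, $p\ge1$ fixed & $\Theta(\kappa^{\max\{2/3,\,p/(p+1)\}}+\sqrt\kappa\log(1/\delta))$\\
Any of these residuals, almost surely & $\Theta(\kappa\log(1/\delta))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

Let $\mathfrak F_\kappa$ be the class of functions $f:\R^d\to\R$, in any dimension $d$, that are $1/\kappa$-strongly convex and have a $1$-Lipschitz gradient. We write $\y^*$ for the minimizer and $f^*$ for the minimum. An \emph{instance} is a pair $(f,\y_0)$ of an objective and an initial estimate, and instances are drawn from a distribution $D$. A \emph{network} produces the estimates
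\begin{equation}\label{eq:net}
\y_l=\phi_l\Big(\xi,\ \big(\y_k,f(\y_k),\nabla f(\y_k)\big)_{k<l}\Big),\qquad l=1,2,\dots
\end{equation}
Here the layers $\phi_l$ are arbitrary measurable maps, and $\xi$ is a random seed independent of the instance. The layers may depend on $D$. Thus \eqref{eq:net} allows any width, skip connections and amount of training.

Progress is measured by a \emph{residual} $r$, which is one of
\[
r_p(\y)=\|\nabla f(\y)\|^p\quad(p\ge1),\qquad
r_{\rm dist}(\y)=\|\y-\y^*\|,\qquad
r_{\rm val}(\y)=f(\y)-f^*.
\]
For a network of depth $L$, the descending constraints are
\begin{equation}\label{eq:C}\tag{C}
\E\, r(\y_l)\le(1-\epsilon)\,\E\, r(\y_{l-1}),\qquad 1\le l\le L,
\end{equation}
where the expectation is over the instance and the seed. The constraints (CI) and (CII) of \cite{hadou} are \eqref{eq:C} for $r_1$ and $r_{\rm dist}$, without the layer noise used there during training. The network is \emph{$\delta$-accurate} if $\E\,r(\y_L)\le\delta\,\E\,r(\y_0)$.

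There are two baselines. The gradient step $\y\mapsto\y-\nabla f(\y)$ is a $(1-1/\kappa)$-contraction, and it multiplies every residual above by at most $1-1/\kappa$. Hence gradient descent satisfies \eqref{eq:C} and needs $O(\kappa\log(1/\delta))$ layers. Without \eqref{eq:C}, $O(\sqrt\kappa\log(1/\delta))$ layers suffice \cite{nesterov}. For $r_p$, this follows by restarting the method of \cite{ogmg}, which guarantees
\[
\|\nabla f(\y_N)\|^2\le\frac{4(f(\y_0)-f^*)}{(N+1)^2}\le\frac{2\kappa\,\|\nabla f(\y_0)\|^2}{(N+1)^2}.
\]

\begin{remark}
Two features of \eqref{eq:net} matter. First, the constraints apply to the points at which gradients are evaluated. Otherwise a network could run any method out of sight and report its best point so far. Second, the layers learn about the instance only through values and gradients, as in learned optimizers \cite{andry}. Our lower bounds do not cover layers that read a full description of $f$. One such layer, if it is expressive enough, can output $\y^*$.
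\end{remark}

\section{Descending Networks of Optimal Depth}

We first state the main theorem. We then build the optimal networks in two steps and discuss their behavior under distribution shifts.

\subsection{The Optimal Depth}

Define
\[
n_r(\kappa)=\begin{cases}
\sqrt\kappa, & r=r_{\rm dist}\text{ or }r=r_{\rm val},\\
\kappa^{\max\{2/3,\ p/(p+1)\}}, & r=r_p.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix a residual $r$. There are positive constants $c,C,\kappa_0,\delta_0$, depending only on this choice, such that the following hold for all $\kappa\ge\kappa_0$.
\begin{enumerate}
\item[(i)] There is one network that, on every instance with $f\in\mathfrak F_\kappa$, satisfies \eqref{eq:C} at all layers with $\epsilon=c/\kappa$. For every $\delta\in(0,1)$, it is $\delta$-accurate at every depth
\[
L\ge C\big(n_r(\kappa)+\sqrt\kappa\log(1/\delta)\big).
\]
\item[(ii)] For every $\delta\in(0,\delta_0]$, there is a distribution of instances with $f\in\mathfrak F_\kappa$ on which every $\delta$-accurate network that satisfies \eqref{eq:C}, even with $\epsilon=0$, has depth
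\[
L\ge c\big(n_r(\kappa)+\sqrt\kappa\log(1/\delta)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} assembles the proof from the results below.
\end{proof}

The two constraints of \cite{hadou} therefore have different prices. At a fixed small accuracy, the gradient constraint costs a factor $\kappa^{1/6}$ more depth than the distance constraint. It still saves a factor $\kappa^{1/3}$ over gradient descent.

The proof of (ii) uses only the following consequence of \eqref{eq:C}, which says that running averages never exceed the initial residual:
\begin{equation}\label{eq:RA}\tag{A}
\frac1l\sum_{t=1}^l\E\,r(\y_t)\le\E\,r(\y_0),\qquad 1\le l\le L.
\end{equation}

\begin{remark}
Training on finitely many samples gives \eqref{eq:C} only up to an additive slack $\zeta$, and the error floor in \cite{hadou} is then at least $\zeta/\epsilon$. If $\zeta/\epsilon\le\E\,r(\y_0)$, induction gives $\E\,r(\y_l)\le\E\,r(\y_0)$ for all $l$, and \eqref{eq:RA} follows. So the lower bound applies whenever that floor is below the initial residual.
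\end{remark}

\subsection{From Running Averages to Descent}\label{sec:delay}

Condition \eqref{eq:RA} allows large spikes and looks much weaker than \eqref{eq:C}. The next theorem shows that it is enough.

\begin{theorem}\label{thm:delay}
Let $n$ be an integer and $1\le\tau\le n$. Suppose that a deterministic network satisfies, on every instance with $f\in\mathfrak F_\kappa$,
\begin{equation}\label{eq:base}
\sum_{t=1}^l r(\y_t)\le l\,r(\y_0)\quad(l\ge1),\qquad
r(\y_t)\le e^{-(t-n)/\tau}\,r(\y_0)\quad(t\ge n).
\end{equation}
Then there is a randomized network that, on every such instance and at every layer, satisfies \eqref{eq:C} with $\epsilon=1/(135\max\{n,\kappa\})$ and
\[
\E\,r(\y_l)\le e^{-(l-30n)/(2\tau)}\,r(\y_0).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

The new network passes its input unchanged through a random number of layers and then starts the given method. The probability of starting at layer $s$ first grows linearly in $s$. In that range, the expected decrease at layer $l$ is proportional to
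\[
l\,r(\y_0)-\sum_{t=1}^l r(\y_t),
\]
computed along the deterministic run. We call this quantity the \emph{credit} of the run. A short random prefix of gradient steps makes the decrease strict.

\subsection{Acceleration with Bounded Running Averages}\label{sec:average}

It remains to accelerate without letting the credit become negative. The difficult case is the gradient norm. Write $\g_t=\nabla f(\y_t)$. A \emph{block of speed} $v\in[1,\sqrt\kappa]$ is the recursion
\begin{equation}\label{eq:block}
\y_t=\y_{t-1}-\g_{t-1}-(v-1)\m_{t-1},\qquad
\m_t=\m_{t-1}+\frac{\g_t-\m_{t-1}}{v}.
\end{equation}
This is Nesterov's method with momentum $1-1/v$, and $v=1$ is gradient descent. The choice $\m_0=\g_0$ starts it at full speed. A nonzero initial momentum is also used, for another purpose, in \cite{vggt}. Let
\[
\psi(s)=\max_{0\le u\le s}\Big(u-\frac{u^2}{2\kappa}\Big)
=\begin{cases}s-s^2/(2\kappa),&s\le\kappa,\\ \kappa/2,&s\ge\kappa,\end{cases}
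\qquad C_q=1+q^22^{q-3}.
\]

\begin{lemma}\label{lem:block}
Let $f\in\mathfrak F_\kappa$. If $\m_0=\g_0$, then for all $q\ge2$ and all integers $T\ge1$ and $s\ge0$,
\begin{align}
\sum_{t=1}^T\|\g_t\|^q&\le\Big(\frac{\psi(vT)}{v}+C_qv^q\Big)\|\g_0\|^q,\label{eq:sum}\\
\sum_{t>s}\|\g_t\|^2&\le25\Big(\frac\kappa v+v^2\Big)e^{-vs/(11\kappa)}\|\g_0\|^2.\label{eq:tail}
\end{align}
If $\m_0={\bf 0}$ and $v=\sqrt\kappa$, then for all $t\ge1$,
\begin{equation}\label{eq:val}
r_{\rm val}(\y_t)\le\min\big\{1,\,14e^{-(t-1)/(11\sqrt\kappa)}\big\}\,r_{\rm val}(\y_0).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

Inequality \eqref{eq:sum} explains the exponent $2/3$. Take $q=2$ and $\|\g_0\|=1$. A block risks credit of order $v^2$, however long it runs, and it earns credit of order $\kappa/v$ within $\kappa/v$ layers. The two balance at $v=\kappa^{1/3}$, where both equal $\kappa^{2/3}$.

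Algorithm~\ref{alg} reaches this speed by doubling, with each block earning the credit that the next one risks. Faster blocks then become affordable because the gradient has shrunk. In the algorithm, $\textsc{Block}(v,T)$ selects the point of least gradient norm visited so far, sets $\m_0$ to its stored gradient, and runs $T$ layers of \eqref{eq:block} from there.

\begin{algorithm}[h]
\caption{Acceleration with a bounded running average of $\|\nabla f\|^p$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $q=\max\{p,2\}$ and $A=2^{q+3}C_q$.
\STATE Let $\bar v$ and $2^J\bar v$ be the largest powers of two not exceeding $\kappa^{1/(q+1)}$ and $\sqrt\kappa$, respectively.
\FOR{$v=1,2,4,\dots,\bar v$}
\STATE $\textsc{Block}\big(v,\lceil A\sqrt{\kappa v^{q-1}}\,\rceil\big)$.
\ENDFOR
\FOR{$j=0,\dots,J-1$}
\STATE $\textsc{Block}(v_j,2s_j)$, where $v_j=2^j\bar v$ and $s_j=\lceil44(j+1)\kappa/v_j\rceil$.
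\ENDFOR
\STATE $\textsc{Block}(v_J,\infty)$, where $v_J=2^J\bar v$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:base}
For each residual $r$, there is a deterministic network that satisfies \eqref{eq:base} on $\mathfrak F_\kappa$ with $n=O(n_r(\kappa))$, $\tau=O(\sqrt\kappa)$ and $1\le\tau\le n$. For $r=r_p$, Algorithm~\ref{alg} is such a network.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:base}.
\end{proof}

\begin{remark}
Quadratic problems cannot reveal the gap between the two constraints. On a quadratic with Hessian ${\bf H}$, our deterministic network for $r_{\rm dist}$ has $\y_t-\y^*=P_t({\bf H})(\y_0-\y^*)$ for fixed polynomials $P_t$. Then $\g_t=P_t({\bf H})\g_0$, so \eqref{eq:base} holds for the gradient norm too, with $n=O(\sqrt\kappa)$.
\end{remark}

\subsection{Transfer Across Distributions}\label{sec:ood}

The out-of-distribution bounds of \cite{hadou,porras} degrade with the distance between the training and test distributions. Within $\mathfrak F_\kappa$, this loss can be avoided at the optimal worst-case depth.

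\begin{corollary}
Let $D'$ be any distribution of instances with $f\in\mathfrak F_\kappa$ and $\E_{D'}\,r(\y_0)<\infty$. Under $D'$, the network of Theorem~\ref{thm:main}(i) satisfies \eqref{eq:C} with the same $\epsilon$ and no slack, and it is $\delta$-accurate at the same depths. Moreover, $\y_l\to\y^*$ almost surely.
\end{corollary}
\begin{proof}
Integrate the inequalities of Theorem~\ref{thm:main}(i) over $D'$. They give $\sum_l\E\,r(\y_l)<\infty$, so $r(\y_l)\to0$ almost surely. Strong convexity gives the last claim.
\end{proof}

The next two sections study the families of problems that make these depths necessary.

\section{Case Study I: A Smoothed Maximum of Affine Functions}\label{sec:max}

\subsection{Problem Formulation}

Let $\kappa\ge200$, $n=\lfloor(\kappa/32)^{2/3}\rfloor\ge3$, $N=2n$ and $d\ge\kappa^6$. Draw a uniformly random orthonormal frame $\uu_1,\dots,\uu_N$ in $\R^d$. Put $c_i=(i-n)_+$ and $\Lambda_k=\{\lam\in\R^k_+:\sum_i\lambda_i=\sqrt n\}$, and define
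\begin{equation}\label{eq:hard}
f_k(\y)=\frac12\max_{\lam\in\Lambda_k}\Big\{\sum_{i=1}^k\lambda_i\big(\ip{\uu_i}{\y}-c_i\big)-\frac12\|\lam\|^2\Big\}+\frac{\|\y\|^2}{2\kappa}.
\end{equation}
The instance is $f=f_N$ with $\y_0={\bf 0}$. The maximizer in \eqref{eq:hard} is a Euclidean projection onto $\Lambda_k$. Hence the first term is convex with a $\frac12$-Lipschitz gradient, and $f\in\mathfrak F_\kappa$.

This is a variant of Nemirovski's function. Smoothed versions of that function appear in \cite{gn}, and it also underlies the lower bound of \cite{ball}. In those arguments each query uncovers one direction $\uu_i$. That cannot hold here, since accelerated methods solve the problem with far fewer than $n$ queries. We show that a query can uncover many directions only if its gradient is large.

\subsection{Lower Bound and Discussion}

\begin{theorem}\label{thm:max}
On this distribution, every network with $\E\|\nabla f(\y_L)\|\le\frac14\|\nabla f(\y_0)\|$ satisfies
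\[
\sum_{l=0}^{L-1}\Big(4+\frac{\E\|\nabla f(\y_l)\|}{\|\nabla f(\y_0)\|}\Big)\ge\frac{3n}{8}.
\]
If it also satisfies \eqref{eq:RA} for some $r_p$, then $L\ge3n/40=\Omega(\kappa^{2/3})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

The first inequality assumes no constraint. It shows that every network that reaches this accuracy in $O(\sqrt\kappa)$ layers has an average gradient norm $\Omega(\kappa^{1/6})$ times the initial one. Large intermediate gradients in an unconstrained network therefore need not be a defect of training. On some distributions, every fast network has them.

\section{Case Study II: A One-Sided Penalty at an Unknown Location}\label{sec:wall}

\subsection{Problem Formulation}

The remaining barriers occur in dimension one. Let $y_0=0$ and
\[
f_w(y)=\frac{(y-\kappa)^2}{2\kappa}+\frac14(y-w)_+^2,\qquad
\tilde f_w(y)=-y+\frac12(y-w)_+^2,
\]
where $w\ge0$ is random. For $\kappa\ge2$ we have $f_w\in\mathfrak F_\kappa$, while $\tilde f_w$ is convex with a $1$-Lipschitz derivative. The network must move to the right, and it detects the penalty only after stepping past $w$. Placing curvature just beyond the furthest iterate is the device used in \cite{tsai,vg} against predetermined coefficients. Here the location is drawn from a fixed distribution, and the network is adaptive and randomized.

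\subsection{Lower Bounds and Discussion}

\begin{theorem}\label{thm:wall}
Let $\kappa\ge8$.
\begin{enumerate}
\item[(a)] Let $w$ be uniform on $[0,\kappa/2]$. A network on $f_w$ that satisfies \eqref{eq:RA} for $r_p$ and has $\E|f_w'(y_L)|\le1/4$ has depth $L\ge\kappa^{p/(p+1)}/32$.
\item[(b)] Let $w$ equal $\kappa$ with probability $1/2$ and be uniform on $[0,\kappa]$ otherwise. Fix a residual $r$ and $\delta\le1/4$. A $\delta$-accurate network on $f_w$ with $r(y_l)\le r(y_{l-1})$ almost surely for all $l\le L$ has depth $L=\Omega(\kappa\log(1/\delta))$.
\item[(c)] Fix $L\ge1$ and let $w$ have density proportional to $e^{w/8}$ on $[0,48L]$. The minimizer of $\tilde f_w$ is then within $R=49L$ of $y_0$. Every network on $\tilde f_w$ that satisfies \eqref{eq:C} for $r_1$ with $\epsilon=0$ has
\[
\E|\tilde f_w'(y_L)|\ge\frac{R}{400L},\qquad
\E\big[\tilde f_w(y_L)-\min\tilde f_w\big]\ge\frac{R^2}{2000L}.
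\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wall}.
\end{proof}

Part (b) shows that the expectation in \eqref{eq:C} is essential: if every trajectory must descend, gradient descent is optimal. The orders in (c) are also those of gradient descent, whereas unconstrained methods reach an objective gap of $O(R^2/L^2)$ \cite{nesterov}.

\begin{remark}
The order $\epsilon\asymp1/\kappa$ in Theorem~\ref{thm:main}(i) cannot be improved for $r_1$. The first layer receives the same input for $w=0$ and $w=\kappa$. For $w=0$ we have $|f_w'(y)|\ge y/2-1$, so \eqref{eq:C} forces $\E\,y_1\le4$. For $w=\kappa$ we have $|f_w'(y)|\ge1-y/\kappa$, so $\epsilon\le4/\kappa$. Hence iterating \eqref{eq:C} cannot certify acceleration over the whole class, although networks that satisfy it can accelerate.
\end{remark}

\section{Conclusions}

We determined the depth that descending constraints require of networks that evaluate one gradient per layer. Constraints on the expected distance or objective allow full acceleration. Constraints on the expected gradient norm, which have the practical advantage of needing no labels, add a depth of order $\kappa^{2/3}$. In each case the optimal depth is reached by a network whose constraints hold under every distribution in the class.

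We did not optimize the constants, and we do not claim that primal-dual training finds these networks. Whether it does, and what descent costs for composite objectives, remain open.

\appendices

\section{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

If $r(\y_0)=0$, all the residuals below vanish. Otherwise divide all residuals by $r(\y_0)$, and let $a_t$ be the residuals of the deterministic run. By \eqref{eq:base}, $\tau\le n$ and $\sum_{k\ge1}e^{-k/\tau}\le\tau$,
\begin{equation}\label{eq:Rk}
R_k:=\sum_{t>k}a_t\le2n\,e^{-(k-n)_+/\tau},\qquad k\ge0.
\end{equation}

\emph{Step 1: the delay.} Let $K=12n$. Define $\pi_s=s+1$ for $-1\le s\le K-1$, and
\[
\pi_{K-1+k}=K\exp\Big(-\frac{\min\{k,n\}}{n}-\frac{(k-n)_+}{\tau}\Big),\qquad k\ge0.
\]
For $s\ge K$ we have $\pi_{s-1}\ge e^{1/n}\pi_s$. Therefore
\begin{equation}\label{eq:pi}
\pi_{s-1}-\pi_s\ge\frac{\pi_s}{n}\quad(s\ge K),\qquad
\sum_{s\ge l}\pi_s\le n\pi_{l-1}\quad(l\ge K).
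\end{equation}
In particular, $Z=\sum_{s\ge0}\pi_s$ lies between $72n^2$ and $K(K+1)/2+nK\le90n^2$.

Let $\mathcal N$ be the network that, with probability $\pi_s/Z$, waits for $s$ layers and then runs the deterministic network. Its expected residual $b_l$ at layer $l$ satisfies
\begin{align}
Zb_l&=\sum_{s\ge l}\pi_s+\sum_{t=1}^l\pi_{l-t}a_t,\label{eq:b}\\
Z(b_{l-1}-b_l)&=\pi_{l-1}+\sum_{t=1}^l(\pi_{l-t-1}-\pi_{l-t})a_t.\label{eq:db}
\end{align}

\emph{Step 2: monotonicity.} For $l\le K$, the right side of \eqref{eq:db} equals $l-\sum_{t=1}^la_t$. This is nonnegative by \eqref{eq:base}, and it is at least $l-2n$ by \eqref{eq:Rk}. Hence
\begin{equation}\label{eq:abs}
b_{l-1}-b_l\ge\frac1{45n},\qquad 4n\le l\le12n.
\end{equation}
For $l=K+k$ with $k\ge1$, put $X=\sum_{t=1}^k\pi_{l-t}a_t$. We have $\pi_{l-1}\ge(12n/e)e^{-(k-n)_+/\tau}\ge2R_k$. So \eqref{eq:pi}--\eqref{eq:db} give
\begin{align*}
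Z(b_{l-1}-b_l)&\ge\pi_{l-1}-R_k+X/n\ge\pi_{l-1}/2+X/n,\\
Zb_l&\le n\pi_{l-1}+X+KR_k\le7n\pi_{l-1}+X.
\end{align*}
Thus $b_{l-1}-b_l\ge b_l/(14n)$. Altogether, $b_l$ is nonincreasing and
\begin{equation}\label{eq:rel}
b_l\le\Big(1-\frac1{45n}\Big)b_{l-1},\qquad l\ge4n.
\end{equation}

\emph{Step 3: decay.} Let $l\ge26n$ and $\gamma=e^{-(l-26n)/(2\tau)}$. Then $\pi_s\le K\gamma$ for $s\ge l/2$, and $R_{\lfloor l/2\rfloor}\le2n\gamma$. Splitting the second sum of \eqref{eq:b} at $t=l/2$ gives
\[
Zb_l\le nK\gamma+2nK\gamma+2nK\gamma\le Z\gamma.
\]
So $b_l\le e^{-(l-26n)/(2\tau)}$. This also holds for $l<26n$, since $b_l\le1$.

\emph{Step 4: strict descent from the first layer.} Let $m=4n$. The final network chooses uniformly among three branches:
\begin{enumerate}
\item run $\mathcal N$ at once;
\item take $m$ gradient steps, and then run $\mathcal N$ from the resulting point;
\item wait for a number of layers uniform on $\{0,\dots,m-1\}$, take gradient steps up to layer $m$, and then run $\mathcal N$ from the resulting point.
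\end{enumerate}
Steps 1--3 apply from any starting point. So the expected residual of each branch is nonincreasing, and hence at most $1$.

Let $\rho_l$ be the residuals of gradient descent. At a layer $l\le m$, branch 2 decreases by at least $\rho_{l-1}/\kappa\ge\rho_l/\kappa$. Branch 3 has expected residual $\frac1m\sum_{s<m}\rho_{(l-s)_+}$, which decreases by exactly $(1-\rho_l)/m$. The mixture therefore decreases by at least $1/(3\max\{\kappa,m\})$.

For $m<l\le2m$, the mixture decreases by at least $1/(135n)$, by \eqref{eq:abs} for branch 1. For $l>2m$, every branch contracts as in \eqref{eq:rel}. This proves \eqref{eq:C}. The decay bound follows from Step 3, because every branch starts $\mathcal N$ by layer $4n$, from a point of residual at most $1$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

For a point $\y_a$ with gradient $\g_a$, put $\x_a=\y_a-\g_a$, $F_a=f(\y_a)-\frac12\|\g_a\|^2$ and $\Delta_a=F_a-f^*$. For $f\in\mathfrak F_\kappa$ with $\kappa>1$, the interpolation inequality \cite[Theorem 4]{thg} states that
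\[
f(\y_a)\ge f(\y_b)+\ip{\g_b}{\y_a-\y_b}+\frac12\|\g_a-\g_b\|^2+\frac{\|\x_a-\x_b\|^2}{2(\kappa-1)}.
\]
Rearranging gives
\begin{equation}\label{eq:int}
F_a\ge F_b+\ip{\g_b}{\x_a-\x_b}+\frac{\|\x_a-\x_b\|^2}{2\kappa}.
\end{equation}
At the minimizer, $\x=\y^*$ and $F=f^*$. In particular, $\Delta_a\ge\|\x_a-\y^*\|^2/(2\kappa)$.

Let $\ee_t=\g_t-\m_{t-1}$. Recursion \eqref{eq:block} gives
\[
\ee_t=v(\m_t-\m_{t-1}),\qquad\x_t=\x_{t-1}-v\m_t,
\]
and so \eqref{eq:int} yields
\begin{equation}\label{eq:step}
F_{t-1}-F_t\ge v\ip{\g_t}{\m_t}.
\end{equation}

\emph{Step 1: two potentials.} The first is the energy $E_t=\Delta_t+\frac{v(v-1)}2\|\m_t\|^2$. Insert $\g_t=\m_t+(v-1)(\m_t-\m_{t-1})$ into \eqref{eq:step}, and use
\begin{equation}\label{eq:polar}
2\ip{\m_t-\m_{t-1}}{\m_t}=\|\m_t\|^2-\|\m_{t-1}\|^2+\|\ee_t\|^2/v^2.
\end{equation}
This gives
\begin{equation}\label{eq:E}
E_t+v\|\m_t\|^2\le E_{t-1}.
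\end{equation}

The second potential uses an average of affine lower models, as in estimate sequences \cite{nesterov} and the primal-dual view of acceleration \cite{lz}. If $\m_0=\g_0$, let $\ell_0(\x)=F_0+\ip{\g_0}{\x-\x_0}$. If $\m_0={\bf 0}$, let $\ell_0\equiv f^*$. Then set
\[
\ell_t(\x)=\Big(1-\frac1v\Big)\ell_{t-1}(\x)+\frac1v\big(F_t+\ip{\g_t}{\x-\x_t}\big).
\]
The slope of $\ell_t$ is $\m_t$. By \eqref{eq:int}, $\ell_s(\x_t)\le F_t$ and $\ell_s(\y^*)\le f^*$ for all $s,t$. Define
\[
\Phi_t=F_t-\ell_t(\x_t)\ge0,\qquad V_t=\Phi_t+\frac{v^2}2\|\m_t\|^2.
\]
Since $\Phi_t=(1-1/v)(F_t-\ell_{t-1}(\x_t))$, inequality \eqref{eq:step} gives
\[
\Big(1+\frac1v\Big)\Phi_t\le F_t-\ell_{t-1}(\x_t)
=\Phi_{t-1}+F_t-F_{t-1}+v\ip{\m_{t-1}}{\m_t}
\le\Phi_{t-1}-v\ip{\ee_t}{\m_t}.
\]
By \eqref{eq:polar}, this is
\begin{equation}\label{eq:V}
V_t+\frac{\Phi_t}{v}+\frac12\|\ee_t\|^2\le V_{t-1}.
\end{equation}

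\emph{Step 2: linear decay.} From $\ell_t(\y^*)\le f^*$ we get
\[
\Delta_t\le\Phi_t+\|\m_t\|\,\|\x_t-\y^*\|
\le\Phi_t+\|\m_t\|\sqrt{2\kappa\Delta_t}
\le\Phi_t+\kappa\|\m_t\|^2+\Delta_t/2.
\]
Since $v^2\le\kappa$, it follows that $E_t\le5\kappa V_t/v^2$. Summing \eqref{eq:V} and \eqref{eq:E} over $t>s$ gives
\begin{equation}\label{eq:sumV}
\sum_{t>s}V_t\le vV_s+\frac v2E_s\le\frac{7\kappa}{2v}V_s.
\end{equation}
Let $k=\lceil10\kappa/v\rceil\le11\kappa/v$. As $V_t$ is nonincreasing, \eqref{eq:sumV} implies $V_{s+k}\le0.35\,V_s\le V_s/e$. Hence
\begin{equation}\label{eq:decay}
V_t\le e^{1-vt/(11\kappa)}V_0.
\end{equation}

\emph{Step 3: proof of \eqref{eq:val}.} Here $E_0=V_0=\Delta_0\le r_{\rm val}(\y_0)$. Smoothness at $\y_{t-1}$ gives
\[
f(\y_t)\le F_{t-1}+\tfrac12\|\y_t-\x_{t-1}\|^2=F_{t-1}+\tfrac12(v-1)^2\|\m_{t-1}\|^2\le f^*+E_{t-1}.
\]
Now use $E_{t-1}\le E_0$ for the first bound, and $E_{t-1}\le5V_{t-1}$ with \eqref{eq:decay} for the second.

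\emph{Step 4: proof of \eqref{eq:tail}.} From now on $\m_0=\g_0$. The case $\g_0={\bf 0}$ is trivial. Otherwise a rescaling $f\mapsto\sigma^{-2}f(\sigma\,\cdot)$ lets us assume $\|\g_0\|=1$, so that $V_0=v^2/2$. Since $\g_t=\m_{t-1}+\ee_t$, inequalities \eqref{eq:V} and \eqref{eq:sumV} give
\[
\sum_{t>s}\|\g_t\|^2\le\frac4{v^2}\sum_{t\ge s}V_t+4V_s\le\Big(\frac{18\kappa}{v^3}+4\Big)V_s.
\]
Then \eqref{eq:decay} and $9e<25$ give \eqref{eq:tail}.

\emph{Step 5: proof of \eqref{eq:sum}.} By \eqref{eq:V},
\begin{equation}\label{eq:key}
\|\m_t\|\le1\ \text{ for all }t,\qquad\sum_{t\ge1}\|\ee_t\|^2\le v^2.
\end{equation}
Hence $\|\x_T-\x_0\|\le vT$, and \eqref{eq:int} with $(a,b)=(T,0)$ gives $F_0-F_T\le\psi(vT)$. Summing \eqref{eq:E}, we get $v\sum_{t=1}^T\|\m_t\|^2\le\psi(vT)+v(v-1)/2$. Therefore
\begin{equation}\label{eq:summ}
\sum_{t=0}^{T-1}\|\m_t\|^q\le\sum_{t=0}^{T-1}\|\m_t\|^2\le\frac{\psi(vT)}v+v.
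\end{equation}

The function $h(\z)=\|\z\|^q$ is convex, and its Hessian has norm at most $q^2\|\z\|^{q-2}$. By \eqref{eq:key}, $\|\z\|\le2v$ on the segment from $\m_{t-1}$ to $\g_t$. Taylor's theorem, followed by convexity and $\ee_t=v(\m_t-\m_{t-1})$, gives
\begin{align*}
h(\g_t)&\le h(\m_{t-1})+\ip{\nabla h(\m_{t-1})}{\ee_t}+q^22^{q-3}v^{q-2}\|\ee_t\|^2\\
&\le h(\m_{t-1})+v\big(h(\m_t)-h(\m_{t-1})\big)+q^22^{q-3}v^{q-2}\|\ee_t\|^2.
\end{align*}
Sum over $1\le t\le T$. The middle terms add up to $v(h(\m_T)-1)\le0$. Bounding the others by \eqref{eq:summ} and \eqref{eq:key} gives \eqref{eq:sum}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:base}}\label{app:base}

\emph{The gradient norm.} Assume $\|\nabla f(\y_0)\|=1$, so that every block starts at gradient norm at most $1$. We show that the credit $B_l=l-\sum_{t=1}^l\|\g_t\|^q$ of Algorithm~\ref{alg} is never negative. This is the first part of \eqref{eq:base} for $p\ge2$. For $p<2$ it implies that part by Jensen's inequality.

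Consider a block of the first loop, with speed $v$ and length $T$. By \eqref{eq:sum} and $\psi(s)\le s$, the credit never falls more than $C_qv^q$ below its value at the start of the block. Since $v^{q+1}\le\kappa$, we have $T\ge Av^q$, and also $vT^2/\kappa\ge A^2v^q$. So over the whole block the credit grows by at least
\[
T-\frac{\psi(vT)}v-C_qv^q
\ge\min\Big\{\frac{vT^2}{2\kappa},\frac T2\Big\}-C_qv^q
\ge\Big(\frac A2-C_q\Big)v^q\ge2^{q+1}C_qv^q.
\]
This exceeds the amount $C_q(2v)^q$ that a block of speed $2v$ risks. The first block is gradient descent and never loses credit. By induction, the credit is nonnegative throughout the first loop, and it is at least $2^{q+1}C_q\bar v^q$ at its end.

In the second loop, $v_j^3/\kappa\le8^j$. By \eqref{eq:tail}, one of the layers $s_j+1,\dots,2s_j$ of block $j$ has squared gradient norm at most
\[
\frac{25(\kappa/v_j+v_j^2)}{s_j}\,e^{-4(j+1)}\le(1+8^j)e^{-4(j+1)}\le\frac1{16}
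\]
times that at the start of the block. Hence block $j$ starts at gradient norm at most $4^{-j}$, for $0\le j\le J$. By \eqref{eq:sum} and $\kappa<(2\bar v)^{q+1}$, the sum of $\|\g_t\|^q$ over all of these blocks, including the infinite one, is at most
\[
\sum_{j=0}^J4^{-jq}\Big(\frac\kappa{2v_j}+C_qv_j^q\Big)\le2(2^q+C_q)\bar v^q\le2^{q+1}C_q\bar v^q.
\]
So the credit stays nonnegative forever.

The number of layers before the last block is
\[
T_0=O\Big(\sqrt{\kappa\bar v^{q-1}}+\frac\kappa{\bar v}\sum_{j\ge0}(j+1)2^{-j}\Big)=O\big(\kappa^{q/(q+1)}\big)=O(n_r(\kappa)).
\]
Since $\sqrt\kappa/2<v_J\le\sqrt\kappa$, inequality \eqref{eq:tail} gives $\|\g_{T_0+t}\|^2\le50\kappa\,e^{-(t-1)/(22\sqrt\kappa)}$ for $t\ge1$. The second part of \eqref{eq:base} follows with
\[
\tau=44\sqrt\kappa,\qquad n=T_0+1+\lceil22\sqrt\kappa\log(50\kappa)\rceil=O(n_r(\kappa)).
\]

\emph{The objective.} By \eqref{eq:val}, one infinite block with $\m_0={\bf 0}$ and $v=\sqrt\kappa$ satisfies \eqref{eq:base} with $\tau=11\sqrt\kappa$ and $n=\lceil1+3\tau\rceil$.

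\emph{The distance.} We restart Nesterov's method for convex functions, and recall its standard analysis in the notation of Appendix~\ref{app:block}. Let $\theta_{-1}=0$ and $\x_{-1}=\z_{-1}=\y_0$. For $t\ge0$, let $\theta_t\ge1$ solve $\theta_t^2-\theta_t=\theta_{t-1}^2$, and set
\[
\y_t=(1-1/\theta_t)\x_{t-1}+\z_{t-1}/\theta_t,\qquad\z_t=\z_{t-1}-\theta_t\g_t.
\]
Then $\x_t=(1-1/\theta_t)\x_{t-1}+\z_t/\theta_t$. With the terms containing $\theta_{-1}$ read as zero, \eqref{eq:int} gives
\begin{align*}
\theta_t^2\Delta_t-\theta_{t-1}^2\Delta_{t-1}
&\le\ip{\g_t}{\theta_{t-1}^2(\x_t-\x_{t-1})+\theta_t(\x_t-\y^*)}\\
&=\theta_t\ip{\g_t}{\z_t-\y^*}
\le\tfrac12\|\z_{t-1}-\y^*\|^2-\tfrac12\|\z_t-\y^*\|^2.
\end{align*}
Let $R=\|\y_0-\y^*\|$. Summing shows that every $\z_t$ lies within $R$ of $\y^*$. So do their convex combinations $\x_t$ and $\y_t$. Moreover, $\theta_{k-1}\ge k/2$ gives
\[
\|\x_{k-1}-\y^*\|^2\le2\kappa\Delta_{k-1}\le4\kappa R^2/k^2.
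\]
Take $k=\lceil6\sqrt\kappa\rceil$, let layer $k$ output $\x_{k-1}$, and restart from there every $k$ layers. Then $\|\y_t-\y^*\|\le3^{-\lfloor t/k\rfloor}R$, so \eqref{eq:base} holds with $n=\tau=k$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

We use a version of the random-rotation argument of \cite{ws}.

\begin{lemma}\label{lem:hide}
Let $\uu_1,\dots,\uu_N$ be a uniformly random orthonormal frame in $\R^d$, independent of the seed. Let $f_k$ be determined measurably by $\uu_1,\dots,\uu_k$, and let $\y_l^{(k)}$ be the run of a network on $(f_k,{\bf 0})$, with the same seed for all $k$. If $d\ge N+8N^2(L+1)R^2/\eta^2$, then with probability at least $7/8$,
\begin{equation}\label{eq:good}
\|\y_l^{(k)}\|\le R\ \Longrightarrow\ |\ip{\uu_i}{\y_l^{(k)}}|\le\eta
\qquad\text{for all }1\le k<i\le N\text{ and }l\le L.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the seed and on $\uu_1,\dots,\uu_k$. Then $\y_l^{(k)}$ is fixed, and $\uu_i$ is uniform on the unit sphere of a subspace of dimension $d-k$. By Chebyshev's inequality, each implication fails with probability at most $R^2/(\eta^2(d-N))$. A union bound finishes the proof.
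\end{proof}

For $f=f_N$ in \eqref{eq:hard}, write $z_i=\ip{\uu_i}{\y}$ and $\nu=2/\kappa$. The maximizer is $\lambda_i=(z_i-c_i-\vartheta)_+$, where the threshold $\vartheta$ makes these numbers sum to $\sqrt n$. Let
\[
\G(\y)=2\nabla f(\y)=\sum_i\lambda_i\uu_i+\nu\y.
\]
At $\y={\bf 0}$ we have $\lambda_i=1/\sqrt n$ for $i\le n$ and $\lambda_i=0$ otherwise, so $\|\G({\bf 0})\|=1$. We need three facts.

\emph{Fact 1. If $n\le j<N$ and $|z_i|\le1$ for all $i>j$, then $\lambda_k=0$ for all $k\ge j+4+\|\G(\y)\|$.}

Suppose $k>j$ and $\lambda_k>0$. Then
\[
\lambda_{j+1}\ge z_{j+1}-c_{j+1}-\vartheta=\lambda_k+(z_{j+1}-z_k)+(k-j-1)>k-j-3.
\]
On the other hand, $\lambda_{j+1}=\ip{\uu_{j+1}}{\G(\y)}-\nu z_{j+1}\le\|\G(\y)\|+1$. So $k<j+4+\|\G(\y)\|$.

\emph{Fact 2. If $|z_N|\le1$, then $\|\G(\y)\|\ge1/2$.}

We may assume $\|\G(\y)\|\le1$. Then $\lambda_N\le2$ as above, so $\vartheta\ge z_N-c_N-\lambda_N\ge-n-3\ge-2n$. Whenever $\lambda_i>0$, we thus have $z_i=\lambda_i+c_i+\vartheta\ge-2n$. Hence
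\[
\|\lam\|\,\|\G(\y)\|\ge\|\lam\|^2+\nu\sum_i\lambda_iz_i\ge\|\lam\|^2-\frac{4n^{3/2}}\kappa\ge\|\lam\|^2-\frac18.
\]
Since $\|\lam\|^2\ge n/N=1/2$, we get $\|\G(\y)\|\ge\frac34\|\lam\|>1/2$.

\emph{Fact 3. If $\|\G(\y)\|\le n$, then $\|\y\|\le n\kappa$.}

Indeed, $\nu\|\y\|\le\|\G(\y)\|+\|\lam\|\le n+\sqrt n\le2n$.

The theorem is trivial for $L\ge n$, so let $L<n$. Apply Lemma~\ref{lem:hide} with $R=n\kappa$ and $\eta=1$. This is allowed because $2n+32n^5\kappa^2\le\kappa^6$. Along the run $\y_l$ on $f$, define
\[
j_0=n,\qquad j_{l+1}=j_l+4+\lfloor\|\G(\y_l)\|\rfloor.
\]
On the event \eqref{eq:good}, we claim the following for $l\le L$. If $j_l<N$, then for every $k\in[j_l,N]$ the runs on $f_k$ and $f$ receive the same values and gradients at $\y_0,\dots,\y_{l-1}$. In particular, $\y_l^{(k)}=\y_l$.

The claim is trivial for $l=0$. Assume it for some $l<L$, and let $j_{l+1}<N$. Then $\|\G(\y_l)\|\le n$, so $\|\y_l\|\le R$ by Fact 3. Since $\y_l=\y_l^{(j_l)}$, \eqref{eq:good} gives $|\ip{\uu_i}{\y_l}|\le1$ for $i>j_l$. By Fact 1, the maximizer at $\y_l$ is supported on the first $j_{l+1}$ coordinates. It is therefore also the maximizer for $f_k$ whenever $k\ge j_{l+1}$. So $f_k$ and $f$ have the same value and gradient at $\y_l$, which proves the claim for $l+1$.

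Suppose that \eqref{eq:good} holds, $j_L<N$ and $\|\G(\y_L)\|<1/2$. Then the claim and Fact 3 give $|\ip{\uu_N}{\y_L}|\le1$, which contradicts Fact 2. By Markov's inequality, $\|\G(\y_L)\|<1/2$ has probability at least $1/2$. Hence $j_L\ge N$ with probability at least $3/8$, and
\[
\sum_{l<L}\big(4+\E\|\G(\y_l)\|\big)\ge\E[j_L-n]\ge\frac{3n}8.
\]
Under \eqref{eq:RA} for $r_p$, Jensen's inequality bounds the left side by $5L$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:wall}}\label{app:wall}

Let $W$ be the right endpoint of the support of $w$. Let $\hat y_l$ be the run, with the same seed, on the objective with the penalty removed, and put
\[
M_l=\min\Big\{W,\ \max_{k\le l}\hat y_k\Big\}.
\]
This sequence is nondecreasing, starts at $0$, and is independent of $w$. If $M_{l-1}<W$ and $w\ge M_{l-1}$, the penalty is inactive at the first $l$ points, so $y_k=\hat y_k$ for all $k\le l$. In particular,
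\begin{equation}\label{eq:cross}
M_{l-1}\le w<M_l\ \Longrightarrow\ y_l\ge M_l,\qquad
M_l\le w<W\ \Longrightarrow\ y_l\le M_l.
\end{equation}

\emph{Part (a).} Here $W=\kappa/2$ and $|f_w'(0)|=1$. If $M_L\le w<W$, then $|f_w'(y_L)|\ge1/2$. So the accuracy assumption gives $P(w<M_L)\ge1/2$, that is, $\E M_L\ge\kappa/4$.

If $M_{l-1}\le w<M_l$, then \eqref{eq:cross} gives $1+|f_w'(y_l)|\ge(M_l-w)/2$. Using \eqref{eq:RA}, integrating over $w$, and applying Jensen's inequality, we get
\[
2^pL\ge\sum_{l=1}^L\E\big(1+|f_w'(y_l)|\big)^p
\ge\frac{2^{1-p}}{(p+1)\kappa}\sum_{l=1}^L\E(M_l-M_{l-1})^{p+1}
\ge\frac{2^{1-p}}{(p+1)\kappa}\cdot\frac{(\kappa/4)^{p+1}}{L^p}.
\]
Since $p+1\le2^{p+1}$, it follows that $L^{p+1}\ge\kappa^p/32^{p+1}$.

\emph{Part (b).} Here $W=\kappa$. By Fubini's theorem, for almost every seed the residuals are nonincreasing for almost every $w\in[0,\kappa]$. Fix such a seed, and suppose that $a=M_{l-1}<\kappa$ and $\hat y_l>a$.

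For $w\in(a,\kappa)$, the run visits $a$ and later $\hat y_l$. So $r(\hat y_l)\le r(a)$ for almost all such $w$. The residuals are continuous in $w$, so the same inequality holds for $w=a$. On $[a,\infty)$, the function $f_a$ is a quadratic with minimizer $a+(\kappa-a)/(1+\kappa/2)$, and each residual increases strictly with the distance to this point. Hence $\hat y_l-a\le4(\kappa-a)/\kappa$.

By induction, $\kappa-M_L\ge\kappa(1-4/\kappa)^L>0$. When $w=\kappa$, the minimizer is $\kappa$ and $y_L\le M_L$. Therefore $\delta\ge\frac12(1-4/\kappa)^{\alpha L}$, where $\alpha$ equals $p$, $1$ and $2$ for $r_p$, $r_{\rm dist}$ and $r_{\rm val}$, respectively. This gives the claim.

\emph{Part (c).} Here $W=48L$, and \eqref{eq:C} gives $\E|\tilde f_w'(y_l)|\le1$ for $l\le L$. Write $a=M_{l-1}$, $b=M_l$, $\alpha=e^{a/8}$ and $\beta=e^{b/8}$. By \eqref{eq:cross}, the quantity $|\tilde f_w'(y_l)|-1$ is at least $-1$ for $w<a$, is at least $b-w-2$ for $a\le w<b$, and is zero for $b\le w<W$. Hence
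\begin{align*}
0&\ge\E\Big[\int_a^b(b-w-2)e^{w/8}\,dw-\int_0^ae^{w/8}\,dw\Big]\\
&=\E\Big[64\Big(\beta-\alpha-\alpha\log\frac\beta\alpha\Big)-16(\beta-\alpha)-8(\alpha-1)\Big]
\ge\E[16\beta-64\alpha],
\end{align*}
where the last step uses $\log x\le x/2$. Thus $\E e^{M_L/8}\le4^L$, and Jensen's inequality gives $\E M_L\le12L=W/4$.

So $M_L\le W/2$ with probability at least $1/2$. Independently, $w\ge3W/4$ with probability at least $1/4$, since its density is increasing. When both events occur, $|\tilde f_w'(y_L)|=1$ and the objective gap is at least $w-y_L\ge12L$. The two expectations are therefore at least $1/8$ and $3L/2$. These exceed the stated bounds for $R=49L$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Part (i) follows from Theorems~\ref{thm:delay} and~\ref{thm:base}, because $n_r(\kappa)\le\kappa$.

For part (ii), it suffices to force each of the two terms separately and then choose the hardest of the distributions. For $r_p$ and $\delta\le4^{-p}$, Jensen's inequality shows that a $\delta$-accurate network reduces the expected gradient norm by a factor of four. Theorems~\ref{thm:max} and~\ref{thm:wall}(a) then give $L=\Omega(n_r(\kappa))$.

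It remains to prove $L=\Omega(\sqrt\kappa\log(1/\delta))$, which also covers the term $n_r=\sqrt\kappa$ for the other two residuals. This bound is classical. We derive the form we need from Nesterov's chain \cite{nesterov}, with the dead zone of \cite{ws}.

\emph{The instance.} Fix an integer $L_0\ge0$. For $N>L_0+1$, $\eta\ge0$, a random frame and $z_i=\ip{\uu_i}{\y}$, let
\[
f_k(\y)=-z_1+\frac1{16}\sum_{i=2}^k\big(|z_{i-1}-z_i|-2\eta\big)_+^2+\frac{\|\y\|^2}{2\kappa}.
\]
Take $f=f_N\in\mathfrak F_\kappa$ and $\y_0={\bf 0}$. Let $\omega>0$ solve $\cosh\omega=1+4/\kappa$, so that $\omega\le\sqrt{8/\kappa}$.

For $\eta=0$, the optimality conditions show that $\y^*$ lies in the span of the frame, with coordinates proportional to $\cosh(\omega(N+\frac12-i))$. As $N\to\infty$, the normalized coordinates converge in $\ell^2$ to a multiple of $(e^{-\omega i})_{i\ge1}$. So the norm of the coordinates $i>L_0+1$, divided by $\|\y^*\|$, tends to $e^{-\omega(L_0+1)}$. Also,
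\[
\frac{f({\bf 0})-f^*}{\|\y^*\|^2}\longrightarrow\frac{(1-e^{-\omega})^2}{16}+\frac1{2\kappa}<\frac1\kappa.
\]
The minimizer and the minimum are continuous in $\eta$. With $\sigma=\frac12e^{-\omega(L_0+1)}$, we can therefore fix a large $N$ and then a small $\eta>0$ such that $f({\bf 0})-f^*\le\|\y^*\|^2/\kappa$ and
\begin{equation}\label{eq:far}
|z_i|\le\eta\ \text{ for all }i>L_0+1\quad\Longrightarrow\quad\|\y-\y^*\|\ge\sigma\|\y^*\|.
\end{equation}

\emph{The run.} Consider a network of depth $L\le L_0$ that satisfies \eqref{eq:RA}. The numbers $r({\bf 0})$ and $\|\y^*\|$ depend on neither the frame nor $d$. By strong convexity and Markov's inequality, there is an $R$, independent of the network and of $d$, such that $\max_{l\le L}\|\y_l\|\le R$ with probability at least $7/8$. Choose $d$ as in Lemma~\ref{lem:hide} for depth $L_0$. Then this event and \eqref{eq:good} hold together with probability at least $3/4$.

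When both hold, we show by induction that the runs on $f_k$ and $f$ receive the same values and gradients at $\y_0,\dots,\y_{l-1}$ for all $k\ge l+1$. If this is true for $l$, then $\y_l=\y_l^{(l+1)}$, so $\y_l$ has $|z_i|\le\eta$ for $i\ge l+2$. The summands with $i\ge l+3$ then vanish at $\y_l$, together with their gradients, which gives the statement for $l+1$.

Thus \eqref{eq:far} applies to $\y_L$. Using strong convexity and $\|\nabla f({\bf 0})\|\le\|\y^*\|$, we obtain
\[
\frac{\E\,r(\y_L)}{r(\y_0)}\ge
\begin{cases}
\frac34\sigma,&r=r_{\rm dist},\\[2pt]
\frac38\sigma^2,&r=r_{\rm val},\\[2pt]
\frac34(\sigma/\kappa)^p,&r=r_p.
\end{cases}
\]

\emph{Conclusion.} Take $L_0=\lfloor c'\sqrt\kappa\log(1/\delta)\rfloor$, with $c'$ and $\delta_0$ small enough. The first two bounds then exceed $\delta$, and so does the third when $\delta\le\kappa^{-2p}$. In these cases every $\delta$-accurate network that satisfies \eqref{eq:RA} has $L>L_0$. In the remaining case, $r=r_p$ and $\delta>\kappa^{-2p}$. Then $\sqrt\kappa\log(1/\delta)=O(\kappa^{2/3})$, and the bound $L=\Omega(n_r(\kappa))$ already suffices. \hfill$\square$

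\end{document}
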